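# Optimal Exponential Lower Bounds for Discovery of Causal Additive Models with Unobserved Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Maeda and Shimizu characterized the causal relationships that regression and independence tests identify in causal additive models with unobserved variables (CAM-UV). Their method uses on the order of $p2^p$ tests for $p$ observed variables. It misses some identifiable relationships, and a later repair uses on the order of $p^24^p$ tests. We show that both exponential rates are optimal among algorithms that use residual independence tests and arbitrary statistical queries. With query tolerance $\tau$, $\Omega(\tau^2 2^p/\sqrt p)$ queries are needed even on models that the original method solves. Orienting one given identifiable edge needs $\Omega(\tau^2 4^p/p)$ queries. The bounds are unconditional, and the hard models have at most three unobserved variables. They satisfy the assumptions of Maeda and Shimizu for all regression functions, and polynomially many samples determine their graphs. For algorithms with unrestricted access to samples, we exclude polynomial running time unless NP = RP.

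## 1 Introduction

A causal relationship that is determined by an observational distribution is useful only if it can also be computed. When every variable is observed, additive noise helps with both tasks. For example, RESIT recovers the graph of an identifiable additive noise model with $O(p^2)$ independence tests [Peters et al., 2014].

Maeda and Shimizu [2021] extended causal additive models to allow unobserved common causes and intermediate variables. They gave criteria, in terms of residual independence, for every pair that is not joined by an unobserved causal path or an unobserved backdoor path. Their method examines sets of at most $d$ variables, and they report a cost of $O(p2^p)$ tests for $d=p$.

The method was intended to resolve all such pairs, but Montagna et al. [2024] and Pham et al. [2026] found graphs on which it does not. CAM-UV-X [Pham et al., 2026] searches over two regression sets for each pair, which takes $O(p^24^p)$ tests. We know of no earlier lower bound for this problem. In particular, it was not known whether a complete method could run at the original cost, or even in polynomial time.

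Lower bounds exist for neighboring problems. Franquesa Monés et al. [2026] bound the number of conditional independence tests needed without unobserved variables. Bresler et al. [2014] use parities to prove statistical query bounds for undirected graphical models. The closest work is that of Gu et al. [2025], who prove that finding an invariant linear regression across two environments is NP-hard, even when the solution is unique. These results do not concern CAM-UV and do not distinguish $2^p$ from $4^p$.

Our counting argument is the classical one for parities [Kearns, 1998; Blum et al., 1994], and a hidden bit plays the role of the two environments of Gu et al. The new step is to build valid CAM-UV models in which a hidden parity decides which regressions leave independent residuals, while all the other regressions leave a detectable dependence.

This study makes the following contributions.

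- The rate $2^p$ cannot be improved on models that the original method solves. With $t$ arrows, the bound is proportional to $\binom{p-1}{t}$, so the growth of the cost with $d$ is also unavoidable (Theorem 1).
- Resolving all identifiable pairs requires the rate $4^p$ (Theorem 2). No query algorithm can be complete at the original cost.
- Without any restriction on the algorithm, the problem is NP-hard under randomized reductions (Theorem 3).
- Exhaustive search attains both rates up to polynomial factors and needs only polynomially many samples (Theorem 4).

The Supplementary material contains the proofs.

## 2 Model definition

A CAM-UV consists of a set $X$ of $p$ observed variables and a set $Y$ of unobserved variables on a directed acyclic graph. Each variable satisfies

$$v_i=\sum_{v_j\to v_i}f^{(i)}_j(v_j)+n_i, \tag{1}$$

with nonlinear functions $f_j^{(i)}$ and mutually independent external effects $n_i$.

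An *unobserved causal path* (UCP) is a directed path between observed variables whose last edge leaves an unobserved variable. An *unobserved backdoor path* (UBP) is a path $x_i\leftarrow\cdots\leftarrow v\to\cdots\to x_j$ on which the neighbors of both endpoints are unobserved. The *target graph* joins two observed variables by a dashed edge if they have a UCP or UBP. Any other pair gets an arrow if one is a direct cause of the other, and no edge otherwise.

A *test* for distinct $x_i,x_j$ compares residuals $x_i-G_1(M)$ and $x_j-G_2(N)$. Here $M\subseteq X\setminus\{x_i\}$, $N\subseteq X\setminus\{x_j\}$, and $G_1,G_2$ are additive, meaning a constant plus a sum of univariate functions. Lemmas 1–3 of Maeda and Shimizu [2021] give the following mutually exclusive *rules*, in which a test passes when its residuals are independent.

- Draw a dashed edge if no test passes.
- Draw no edge if some passing test has $x_j\notin M$ and $x_i\notin N$.
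- Draw $x_j\to x_i$ if every passing test has $x_j\in M$ and some passing test has $x_i\notin N$.

In practice the functions are fitted. Let $\Pi_Mx_i$ be the population least squares additive regression of $x_i$ on $M$, and put $r(i\mid M)=x_i-\Pi_Mx_i$. A *fitted test* compares two such residuals. We identify sets of variables with their index sets, and measure dependence by

$$\delta(A,B)=\max_{|\lambda|,|\mu|\le\pi}\left|\mathbb E e^{\mathrm i(\lambda A+\mu B)}-\mathbb Ee^{\mathrm i\lambda A}\,\mathbb Ee^{\mathrm i\mu B}\right|.$$

A lower bound would say little if it came from violated assumptions, weak signals or irregular regressions. The following class excludes these explanations.

**Definition 1.** For $L\ge1$, the class $\mathcal M(p,L)$ contains the CAM-UV models with $p$ observed variables that satisfy three conditions.

- **(C1) Identifiability.** Two variables or additive residuals are independent only if they are functions of disjoint sets of external effects. The rules, applied to all additive functions, give the target graph.
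- **(C2) Margin.** Each fitted test has either $\delta\le1/L$, in which case we say that it passes, or $\delta\ge2/L$. The rules, applied to these outcomes, also give the target graph.
- **(C3) Regularity.** Each $|x_i|\le L$. Each $\Pi_Mx_i$ is within root mean square distance $1/(1000L)$ of an additive function of $M$ whose terms are bounded by $L$ and are $L$-Lipschitz.

Condition (C1) implies Assumptions 1 and 2 of Maeda and Shimizu [2021], with no restriction on the regression functions. All our hard models have $L=p^\kappa$, where $\kappa$ is an absolute constant.

**Definition 2.** A *query algorithm with tolerance* $\tau\in(0,1]$ may adaptively ask two kinds of questions.

1. It may ask whether a given fitted test passes.
2. It may submit any measurable $\phi:\mathbb R^p\to[-1,1]$ and receive a number within $\tau$ of $\mathbb E\phi(X)$.

It may use randomness and unlimited computation. It solves a task on a family of models if it succeeds with probability at least $2/3$ for every member and every valid way of answering.

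Questions of the second kind are statistical queries [Kearns, 1998]. They supply the expectations used in least squares and in kernel dependence measures. They also allow statistics that have nothing to do with residuals.

## 3 Lower bounds

We first describe the observed distributions, and then state that CAM-UV models realize them to any accuracy. Write $[m]=\{1,\dots,m\}$. Two random variables $a,b$ are *noticeably dependent* if

$$|\mathbb E[\phi(a)\psi(b)]-\mathbb E\phi(a)\,\mathbb E\psi(b)|\ge p^{-8}$$

for some complex functions $\phi,\psi$ of modulus at most one. Throughout, the $\xi_j$ are uniform on $\{\pm1\}$ and the $\eta$'s are uniform on $\{\pm1/4\}$. They are independent of each other and of all other randomness.

### 3.1 One unknown regression set

Let $p=m+1$.

**Definition 3.** A *star design* consists of a fair bit $F$, variables $z_1,\dots,z_m\in\{-1,0,1\}$, and an integer variable $s$ with $|s|\le m+4$. It has a *solution* $S$ with $\emptyset\ne S\subsetneq[m]$. Writing $s_M=s-\sum_{j\in M}z_j$, we require:

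- **(D1)** $\mathbb Es=0$, and $\mathbb E[s_M\mid F,z_j]=0$ whenever $j\in M$.
- **(D2)** $s_S$ is independent of $(F,(z_j)_{j\in S})$.
- **(D3)** For every $M\ne S$, $s_M$ and $F$ are noticeably dependent.

The observations of a star design are

$$x_0=s+\eta_0,\qquad x_j=\tilde x_j+\eta_j,\qquad \tilde x_j=\xi_j(3F+z_j+2)\quad(j\in[m]). \tag{2}$$

Each $x_j$ determines $F$ and $z_j$. Its random sign makes its regression on the other variables vanish.

**Lemma 1.** *For every star design and every $\varepsilon>0$, some model in $\mathcal M(p,p^\kappa)$ with two unobserved variables has an observed law within total variation distance $\varepsilon$ of (2), and has the following properties.*

1. *Its target graph has the arrows $x_j\to x_0$ for $j\in S$, and all other pairs are dashed.*
2. *A fitted test passes exactly when it compares $r(0\mid S)$ with a fitted residual of some $x_j$, $j\in S$.*
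3. *Algorithms 1 and 2 of Maeda and Shimizu [2021], run with $d\ge|S|+1$, population regressions and exact independence tests, return the target graph.*

Next we hide $S$ in a parity. Fix $1\le t\le m-1$. For $c\in\{\pm1\}^{m+2}$, let $\chi_J(c)=\prod_{j\in J}c_j$. Put $M^c=[m+2]\setminus M$ and $U=\{t+1,\dots,m+2\}$. Densities on sign vectors are taken relative to the uniform law. For $S\subseteq[m]$ of size $t$, define:

| | Density of $c$ | $z_j$ | $s$ |
|---|---|---|---|
| $F=1$ | $1+\chi_{S^c}(c)$ | $c_j$ | $\sum_{j=1}^{m+2}c_j$ |
| $F=0$ | $1+\chi_U(c)$ | $0$ | $\sum_{j\in U}c_j$ |

**Lemma 2.** *This is a star design with solution $S$.*

**Example 1.** Let $m=3$ and $S=\{1\}$. For either value of $F$, the residual $s-z_1$ takes the values $-4,0,4$ with probabilities $1/8,3/4,1/8$. In contrast, $|s-z_2|=2$ has probability $1/2$ when $F=1$ and probability zero when $F=0$. Regressing on the wrong variable therefore leaves a large dependence.

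**Theorem 1.** *Let $1\le t\le p-2$ and $0<\tau\le1$. There is a family of models as in Lemma 1, each with $t$ arrows, on which every query algorithm with tolerance $\tau$ needs at least*

$$\frac{\tau^2}{6}\binom{p-1}{t}$$

*queries to find the target graph. For $t=\lfloor(p-1)/2\rfloor$, this is $\Omega(\tau^22^p/\sqrt p)$.*

The original method succeeds on this family with $d=t+1$. Its enumeration of subsets is thus necessary, up to polynomial factors, even when $t$ and the variable receiving the arrows are known.

### 3.2 Two unknown regression sets

Now let $p=m+2$, with observed variables $x_0,x_0',x_1,\dots,x_m$. Choose $S,R\subseteq[m]$ of size $t$ such that exactly one of them contains the index $1$. Given a fair bit $F$, draw two sign vectors $c,c'$ with joint density

$$\begin{cases}1+\chi_{S^c}(c)\chi_{R^c}(c') & \text{if }F=1,\\ 1-\chi_U(c)\chi_U(c') & \text{if }F=0.\end{cases} \tag{3}$$

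Define $z,s$ from $(F,c)$, and $z',s'$ from $(F,c')$, by the last two columns of the table. The opposite signs in (3) cancel the dependence between $s_M$ and $s'_N$ only when $M=S$ and $N=R$ simultaneously.

To turn this cancellation into a causal direction, take further independent fair bits $\gamma_0,\gamma_1,\gamma_2$ and fair signs $\sigma_0,\dots,\sigma_4$. Put

$$u=\gamma_0\sigma_0,\quad \zeta=\gamma_0\sigma_1,\quad \zeta'=\gamma_0\sigma_2,\quad w=\gamma_1\sigma_3,\quad w'=\gamma_2\sigma_4.$$

For $j\ge2$, let $\ell_j\in[324]$ be a fixed injective encoding of $(\gamma_1,\gamma_2,z_j,z'_j)$. Let $\ell_1\in[324]$ likewise encode $(\gamma_1,\gamma_2,z_1,z_1',\zeta,\zeta')$. The observations are

$$\begin{aligned}x_0&=27s+9u+3\zeta+w+\eta_0,\\ x_0'&=27s'+9u+3\zeta'+w'+\eta_0',\\ x_j&=\tilde x_j+\eta_j,\qquad \tilde x_j=\xi_j\ell_j.\end{aligned} \tag{4}$$

By uniqueness of balanced ternary digits, $x_0$ determines $(s,u,\zeta,w)$, and similarly for $x_0'$.

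**Lemma 3.** *For every $\varepsilon>0$, some model in $\mathcal M(p,p^\kappa)$ with three unobserved variables and no UCP has an observed law within total variation distance $\varepsilon$ of (4), and has the following properties.*

1. *Its target graph has $x_0\to x_0'$ if $1\in R$, and $x_0'\to x_0$ if $1\in S$. All other pairs are dashed.*
2. *Every passing fitted test compares $x_0$ with $x_0'$, and its regression sets meet $[m]$ in $S$ and $R$, respectively.*

**Example 2.** Let $m=2$, $S=\{2\}$ and $R=\{1\}$. The passing fitted tests regress $x_0'$ on $\{x_1,x_0\}$, and regress $x_0$ on $\{x_2\}$ or $\{x_2,x_0'\}$. The rules give $x_0\to x_0'$. Exchanging $S$ and $R$ reverses the arrow.

**Theorem 2.** *Let $1\le t\le p-3$ and $0<\tau\le1$. There is a family of models as in Lemma 3 on which every query algorithm with tolerance $\tau$ needs at least*

$$\frac{\tau^2}{3}\binom{p-3}{t-1}\binom{p-3}{t}$$

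*queries to decide between $x_0\to x_0'$ and $x_0'\to x_0$. For $t=\lfloor(p-2)/2\rfloor$, this is $\Omega(\tau^24^p/p)$.*

Here the whole target graph is known in advance except for one direction. Even so, no constant $C<4$ permits an algorithm with $O(C^p)$ queries of tolerance $2^{-o(p)}$. The incompleteness of the original method therefore cannot be repaired by a better search of the same cost.

### 3.3 Unrestricted algorithms

An algorithm that sees individual samples can attack parities by Gaussian elimination. A different star design shows that access to samples does not make the general problem easy.

**Theorem 3.** *If a randomized polynomial-time algorithm, given independent samples, finds the target graph of every model in Lemma 1 with probability at least $2/3$, then NP = RP.*

## 4 Model estimation

The matching method estimates the regressions, estimates $\delta$ for each fitted test, and applies the rules.

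**Theorem 4.** *On $\mathcal M(p,L)$, any set of $q$ fitted tests can be decided in time $q\cdot\operatorname{poly}(p,L)$ using $q\cdot\operatorname{poly}(p,L)$ statistical queries of tolerance $1/\operatorname{poly}(p,L)$. With success probability at least $2/3$, the queries can be replaced by $\operatorname{poly}(p,L)$ samples in total, within the same time bound.*

There are $\binom p2 4^{p-1}$ fitted tests. In the models of Lemma 1, it suffices to compare each $r(0\mid M)$ with each $x_j$. For sufficiently small inverse polynomial tolerance, we obtain the following complexities.

| Models | Optimal number of queries | Sufficient sample size |
|---|---|---|
| Models of Lemma 1 with $t$ arrows | $\binom{p-1}{t}\,p^{\pm O(1)}$ | $p^{O(1)}$ |
| All models of Lemma 1 | $2^p\,p^{\pm O(1)}$ | $p^{O(1)}$ |
| All of $\mathcal M(p,p^\kappa)$ | $4^p\,p^{\pm O(1)}$ | $p^{O(1)}$ |

The implied constants do not depend on $t$.

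## 5 Conclusions

Up to polynomial factors, recovering the CAM-UV target graph on $\mathcal M(p,p^\kappa)$ takes $4^p$ queries. Even models that the original method solves take $2^p$. The difficulty is computational, since the dependences that decide the graph are detectable from polynomially many samples.

These are worst-case results. The hard variables take finitely many values, and the unobserved ones take very many. The exact rates concern query algorithms; for other algorithms we prove only Theorem 3. We verify the assumptions of Maeda and Shimizu, but do not claim the conditional independence faithfulness that Pham et al. additionally assume. It remains open whether the rates persist when both the number and the ranges of the unobserved variables are bounded.

# Supplementary material

## A Proofs

Two auxiliary lemmas serve both constructions. The first converts noticeable dependence into a margin.

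**Lemma A.** *Let $a,b$ be noticeably dependent integer variables bounded in absolute value by $K$. Let $\eta,\eta'$ be uniform on $\{\pm1/4\}$, independent of each other and of $(a,b)$. Then*

$$\delta(a+\eta,b+\eta')\ge\frac{p^{-8}}{2(2K+1)^2}.$$

*Proof.* For $|\lambda|\le\pi$, we have $\mathbb Ee^{\mathrm i\lambda\eta}=\cos(\lambda/4)\ge2^{-1/2}$. Hence $\delta(a+\eta,b+\eta')\ge\delta(a,b)/2$. Fourier inversion gives

$$|P(a=k,b=l)-P(a=k)P(b=l)|\le\delta(a,b).$$

Summing against $\phi(k)\psi(l)$ gives $p^{-8}\le(2K+1)^2\delta(a,b)$. ∎

We also use two stability properties that follow directly from the definition of $\delta$. A change of $\varepsilon$ in total variation changes $\delta$ by at most $6\varepsilon$, and

$$|\delta(A,B)-\delta(A',B')|\le2\pi(\|A-A'\|_2+\|B-B'\|_2). \tag{5}$$

Suppose that each external effect $n_k$ ranges over a finite set $\Omega_k$, where values of probability zero are allowed. Call $n_k$ *essential* for a function on $\prod_k\Omega_k$ if changing that coordinate alone can change the function. The polynomial argument below is the one behind the fundamental theorem of finite factored sets [Garrabrant, 2021].

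**Lemma B.** *Fix such a model and, for each $i,M$, an additive function $G_{i,M}$ representing $\Pi_Mx_i$. For every $\varepsilon>0$, the laws of the external effects can be changed so that:*

1. *Each $n_k$ has full support on $\Omega_k$, and two functions with a common essential external effect are dependent.*
2. *The joint law changes by at most $\varepsilon$ in total variation.*
3. *Each new regression is within root mean square distance $\varepsilon$ of $G_{i,M}$, and $\delta$ changes by at most $\varepsilon$ for each fitted test.*

*Proof.* Let $\theta_k$ list the probabilities of all but one value of $n_k$. Choose laws with full support for which all entries of all the $\theta_k$ are algebraically independent over $\mathbb Q$. Almost every choice has this property.

The probability of an event is an integer polynomial of degree at most one in each block $\theta_k$. Suppose that $n_k$ is essential for $A$. Evaluating these polynomials at point masses shows that $P(A=a)$ has degree exactly one in $\theta_k$ for some $a$. If $n_k$ is also essential for $B$, choose $b$ likewise. Then $P(A=a)P(B=b)$ has degree two in $\theta_k$, so it differs from the polynomial $P(A=a,B=b)$. By algebraic independence their values differ. This proves part 1.

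Let $P$ be the old joint law and fix $0<\epsilon<1$. If the new probabilities are close enough to the old ones, the new law is $P'=(1-\epsilon)P+\epsilon Q$ for some law $Q$. For $r=x_i-G_{i,M}$ and any additive function $G$ of $M$, we have $\mathbb E_P[rG]=0$. Therefore

$$|\mathbb E_{P'}[rG]|=\epsilon|\mathbb E_Q[rG]|\le\sqrt\epsilon\,\max|r|\,(\mathbb E_{P'}G^2)^{1/2}.$$

The projection of $r$ under $P'$ thus has norm at most $\sqrt\epsilon\max|r|$. This projection is the new regression minus $G_{i,M}$. Parts 2 and 3 follow for small $\epsilon$ from the stability properties. ∎

We say that an external effect *isolates* $x_i$ if, at some configuration, changing that effect alone changes $x_i$ and no other observed variable. It is then essential for every residual of $x_i$, whatever regression function is used.

Both constructions use an unobserved *table variable*. Given two parents $v,v'$ with finitely many values, let the external effect $n$ be an integer label for a random table $T$ indexed by those values. Set

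$$y=\alpha(v)+\beta(v')+n.$$

Each parent will have at least three values. We can therefore choose $\alpha,\beta$ nonlinear on these values, and so widely spaced that $y$ determines $(v,v',T)$. Every coordinate of $T(v,v')$ is then a function of $y$. Drawing the entries of $T$ independently realizes any prescribed conditional law on a finite set. We include all tables in the range of $n$, even those of probability zero.

Every other causal function below is nonconstant and noninjective on the range of its argument, and hence nonlinear.

### A.1 Proof of Lemma 1

**Fitted tests.** First consider the law (2). For $j\in[m]$, the conditional mean of $x_j$ given all other observations is zero. Hence $r(j\mid N)=x_j$ for every $N$. By (D1), $s_M+\eta_0$ is orthogonal to all additive functions of $M$. Since $z_j$ is a function of $x_j$, it follows that

$$r(0\mid M)=s_M+\eta_0.$$

Each $\tilde x_j$ determines $F$. Thus any two of them are noticeably dependent. By (D3), so are $s_M$ and $\tilde x_j$ when $M\ne S$. By (D2), $s_S$ is independent of $\tilde x_j$ for $j\in S$.

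It remains to compare $s_S$ with $\tilde x_j$ for $j\notin S$. Apply (D3) to $S\cup\{j\}$, with witnesses $\phi,\psi$. Since $s_S$ is independent of $F$ and equals $s_{S\cup\{j\}}$ when $z_j=0$, the covariance in (D3) has modulus at most $4P(z_j\ne0)$. Hence $\mathbb Ez_j^2\ge p^{-8}/4$. By (D1),

$$\operatorname{Cov}(s_S,z_j)=\mathbb E[(s_{S\cup\{j\}}+z_j)z_j]=\mathbb Ez_j^2.$$

Since $|s_S|\le2m+4$, the proof of Lemma A applies with $p^{-8}$ replaced by $p^{-8}/(8m+16)$.

Consequently, the tests listed in part 2 have $\delta=0$, and all others have $\delta\ge3/L$ for $L=p^\kappa$ and a suitable absolute constant $\kappa$.

**Realization.** Let $\mathcal A=\{\pm1,\dots,\pm6\}$. Let the unobserved root $y_1$ label $(\tilde x_j)_{j\in S}$ together with an independent spare bit. Its range is all of $\mathcal A^S\times\{0,1\}$. Let $y_2$ be a table variable with parents $y_1,x_0$ and entries in $\mathcal A^{[m]\setminus S}$. Set

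$$\begin{aligned}x_j&=\tilde x_j(y_1)+\eta_j &&(j\in S),\\ x_0&=\sum_{j\in S}z_j(x_j)+n_0,\\ x_j&=T(y_1,x_0)_j+\eta_j &&(j\notin S).\end{aligned}$$

Here $n_0$ has the law of $s_S+\eta_0$, which is independent of $y_1$ by (D2). Draw the table entries from the conditional law of $(\tilde x_j)_{j\notin S}$ given $(y_1,x_0)$, arbitrarily where the condition has probability zero. This realizes (2).

Any two variables indexed by $[m]$ have a UBP through $y_1$, $y_2$, or both. For $j\notin S$, the path $x_0\to y_2\to x_j$ is a UCP. For $j\in S$, the pair $x_j,x_0$ has neither type of path, because $x_0$ has no unobserved parent and $x_j$ is its ancestor. This proves part 1.

Apply Lemma B with accuracy at most $\min(\varepsilon,1/(1000L))$. This gives part 2 and (C2). All observations are $O(p)$ on every configuration. The old regression terms are functions of the nearest integer and are bounded by an absolute constant. Linear interpolation makes them Lipschitz with an absolute constant. Thus (C3) holds.

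**All additive functions.** Lemma B gives the first statement of (C1). We now check the rules.

The root $y_1$, which is its own external effect, isolates every $x_j$ with $j\in[m]$. For $j\in S$, use a constant table and change the sign of $\tilde x_j$. For $j\notin S$, change the spare bit and use a table in which only coordinate $j$ responds. Hence no test between two of these variables has independent residuals.

With a constant table, $n_0$ isolates $x_0$. It is also essential for every residual of $x_j$ when $j\notin S$. To see this, fix the other effects and take two values of $n_0$. Compare a constant table with one that differs only in coordinate $j$ at the second value of $x_0$. The residual of $x_j$ agrees between the tables at the first value of $n_0$ and disagrees at the second. It therefore varies with $n_0$ under at least one table. Hence no test between $x_0$ and $x_j$ has independent residuals.

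For $j\in S$, the residual $n_0$ is independent of $x_j$. Suppose instead that $x_j$ is omitted from the regression of $x_0$. With a constant table, change $y_1$ so that only $\tilde x_j$ changes, to a value with a different $z_j$. Exactly $x_j$ and $x_0$ change, so $y_1$ is essential for the residual of $x_0$. It is also essential for every residual of $x_j$. The rules thus give $x_j\to x_0$, and (C1) holds.

**The original method.** Its first phase maintains sets $M_i$, initially empty. For a set $K$, it selects a member $x_b$ that best satisfies condition (a) below. It adds $K\setminus\{x_b\}$ to $M_b$ if both conditions hold:

- (a) $r(b\mid M_b\cup K\setminus\{x_b\})$ is independent of the vector of current residuals of the other members of $K$.
- (b) $r(b\mid M_b)$ is dependent on each of those residuals.

In our model, $r(0\mid S)=n_0-\mathbb En_0$ is exactly independent of $(x_j)_{j\in S}$. By part 2, while all the sets are empty, (a) holds only for $b=0$ and $K=\{x_0\}\cup S$. Condition (b) then holds, so the method sets $M_0=S$.

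Afterwards, (a) can hold only if $x_0\in K\subseteq\{x_0\}\cup S$, and then (b) fails. Pruning removes nothing, because $r(0\mid S\setminus\{j\})$ is dependent on $x_j$. Algorithm 2 finds all remaining pairs dependent and marks them as dashed. This proves part 3. ∎

### A.2 Proof of Lemma 2

Since $|S^c|=|U|\ge3$, any two signs are independent and uniform given $F$. This gives (D1).

Given $F=1$, the signs indexed by $S$ are independent of those indexed by $S^c$. For either value of $F$, $s_S$ is a sum of $m+2-t$ signs conditioned to have product one. This gives (D2).

Finally, $\mathrm i^{c_j}=\mathrm i c_j$. For $M\ne S$, orthogonality of parities gives

$$\mathbb E[\mathrm i^{s_M}\mid F=1]=\mathrm i^{|M^c|}\,\mathbb E_{\rm unif}[\chi_{M^c}(1+\chi_{S^c})]=0,$$

whereas $\mathbb E[\mathrm i^{s_M}\mid F=0]=\mathrm i^{|U|}$. The covariance of $\mathrm i^{s_M}$ with $F$ has modulus $1/4$, which gives (D3). ∎

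### A.3 Proof of Lemma 3

By symmetry, assume $1\in R\setminus S$.

**Cancellation.** The pair $(s_S,s'_R)$ consists of the sums of two groups of $m+2-t$ signs. The product of all these signs is conditioned to be $1$ when $F=1$ and $-1$ when $F=0$. The equal mixture of these laws is uniform, so $s_S$ and $s'_R$ are independent.

Given $F$, each of $c,c'$ is uniform. Hence $\mathbb E\,\mathrm i^{s_M}=\mathbb E\,\mathrm i^{s'_N}=0$. If $(M,N)\ne(S,R)$, the conditional mean of $\mathrm i^{s_M+s'_N}$ is zero for $F=1$ and has modulus one for $F=0$. Thus $s_M$ and $s'_N$ are noticeably dependent.

**Fitted tests.** Under (4), every fitted residual of $x_j$, $j\in[m]$, again equals $x_j$. Regress $x_0$ on $M\subseteq[m]$ and possibly on $x_0'$. Let $\iota=1$ if $x_0'$ is included and $\iota=0$ otherwise. Define $N,\iota'$ likewise for the regression of $x_0'$. We claim that the residuals are $a+\eta_0$ and $b+\eta_0'$, where

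$$\begin{aligned}a&=27s_M+9(1-\iota)u+3\,\mathbf 1_{\{1\notin M\}}\zeta+w,\\ b&=27s'_N+9(1-\iota')u+3\,\mathbf 1_{\{1\notin N\}}\zeta'+w'.\end{aligned} \tag{6}$$

The removed terms are additive functions of the regressors, so it remains to check orthogonality. Given $F$, any two coordinates of $c$ together with all of $c'$ are uniform. Hence $s_M$ has conditional mean zero given any single regressor. Each other term of $a$ has a fair sign that appears in no regressor. The same holds for $b$, which proves the claim.

The integers $a,b$ determine their separate terms in (6). In particular, $a$ determines $|w|=\gamma_1$ and $b$ determines $|w'|=\gamma_2$. Every $\tilde x_j$ determines both bits. Thus every fitted test for a pair other than $x_0,x_0'$ has noticeably dependent integer parts. For that pair there are three cases.

- If $(M,N)\ne(S,R)$, then $a,b$ are noticeably dependent through $s_M,s'_N$.
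- If $(M,N)=(S,R)$ and $\iota'=0$, they are noticeably dependent through $|\zeta|=|u|=\gamma_0$.
- If $(M,N)=(S,R)$ and $\iota'=1$, then $b=27s'_R+w'$ is independent of $a$.

By Lemma A, all tests outside the last case have $\delta\ge3/L$, after increasing $\kappa$ if necessary. In the last case $\delta=0$.

**Realization.** Let $a^*,b^*$ be (6) with $M=S$, $N=R$, $\iota=0$ and $\iota'=1$. They are independent. Let unobserved roots $y_1,y_2$ label $a^*,b^*$, respectively, each together with an independent spare bit. Let $y_3$ be a table variable with parents $y_1,y_2$. Its entries range over the product of the ranges of $\tilde x_1,\dots,\tilde x_m$, and are drawn from their conditional law given $(a^*,b^*)$. The following equations realize (4):

$$\begin{aligned}x_j&=T(y_1,y_2)_j+\eta_j,\\ x_0&=27\sum_{j\in S}z_j(x_j)+a^*(y_1)+\eta_0,\\ x_0'&=27\sum_{j\in R}z'_j(x_j)+3\zeta'(x_1)+9u(x_0)+b^*(y_2)+\eta_0'.\end{aligned}$$

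There is no UCP, since no unobserved variable has an observed ancestor. The paths

$$x_j\leftarrow y_3\to x_l,\qquad x_j\leftarrow y_3\leftarrow y_1\to x_0,\qquad x_j\leftarrow y_3\leftarrow y_2\to x_0'$$

are UBPs. The only unobserved parents of $x_0$ and $x_0'$ are distinct roots, so that pair has no UBP. This proves part 1. Applying Lemma B as in Section A.1 gives part 2, (C2), (C3), and the first statement of (C1).

**All additive functions.** Through its spare bit and a suitable table, each of $y_1,y_2$ isolates each $x_j$, $j\in[m]$. With a constant table, $y_1$ isolates $x_0$ by changing only the digit $w$, and $y_2$ isolates $x_0'$. The rules therefore mark all pairs other than $x_0,x_0'$ as dashed.

The residuals $a^*+\eta_0$ and $b^*+\eta_0'$ remain exactly independent, and the first does not use $x_0'$ as a regressor. With a constant table, changing the digit $u$ in $y_1$ changes exactly $x_0$ and $x_0'$. Hence $y_1$ is essential for every residual of $x_0'$ whose regression omits $x_0$. It is also essential for every residual of $x_0$. The rules give $x_0\to x_0'$, which completes (C1). ∎

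### A.4 Proof of Theorems 1 and 2

Let $\Theta$ be the set of choices of $S$ in Theorem 1, or of $(S,R)$ in Theorem 2. Its size is $\binom mt$ or $2\binom{m-1}{t-1}\binom{m-1}{t}$, respectively. For $\theta\in\Theta$, let $P_\theta$ be the law (2) or (4), and let $\chi_\theta$ be the parity in its density for $F=1$. These parities are distinct. Let $P'_\theta$ be the observed law supplied by Lemma 1 or 3 with $\varepsilon=\tau/4$.

Define $P_*$ by making the signs uniform when $F=1$ and changing nothing else. It does not depend on $\theta$. For a statistical query $\phi$, let $\bar\phi$ be its conditional mean given $F=1$ and the sign vector $c$, or $(c,c')$. This function is bounded by one and does not depend on $\theta$. We have

$$\mathbb E_{P_\theta}\phi-\mathbb E_{P_*}\phi=\tfrac12\,\mathbb E_{\rm unif}[\bar\phi\chi_\theta].$$

By Parseval's identity, this difference exceeds $\tau/2$ in absolute value for at most $\tau^{-2}$ choices of $\theta$. Passing to $P'_\theta$ changes the expectation by at most $\tau/2$. Thus $\mathbb E_{P_*}\phi$ is a valid answer for all but $\tau^{-2}$ members of the family. For a fitted test, the answer "fail" is valid for all but at most one member, by part 2 of Lemma 1 or 3.

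Use these default answers whenever they are valid, and true answers otherwise. Fix the randomness of an algorithm making at most $q$ queries, and consider its run on default answers. This is its actual run for all but $q\tau^{-2}$ members of $\Theta$. The output of that run is correct for at most half of $\Theta$: in Theorem 1 the graphs are distinct, and in Theorem 2 the two directions are equally frequent.

Averaging over a uniform $\theta$ and the algorithm's randomness gives

$$\frac23\le\frac12+\frac{q}{\tau^2|\Theta|}.$$

Hence $q\ge\tau^2|\Theta|/6$. Stirling's formula gives the asymptotic statements. ∎

### A.5 Proof of Theorem 3

We use the following consequence of Valiant and Vazirani [1986]. If a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable 3-CNF formula with probability at least $1/2$, then NP = RP.

Given such a formula with $t$ clauses, form the standard conflict graph [Feige et al., 1996]. There is a vertex for each clause and each assignment to its variables that satisfies it. Two vertices are adjacent if they disagree on a variable. Independent sets of size $t$ correspond bijectively to satisfying assignments, so there is exactly one, say $S$. Write $[m]$ for the vertices and $\mathcal E$ for the edges. The case $\mathcal E=\emptyset$ is trivial, so assume otherwise.

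For $c\in\{\pm1\}^{m+4}$, define

$$h(c)=\frac1{4|\mathcal E|}\sum_{\{j,l\}\in\mathcal E,\ j<l}(c_{m+1}-c_j)(c_{m+2}-c_l)\,c_{m+3}c_{m+4}.$$

Then $|h|\le1$, and $h$ has uniform mean zero. When $F=1$, draw $c$ with density $1+h$, and set $z_j=c_j$ and $s=\sum_{j=1}^{m+4}c_j$. When $F=0$, set $z=0$ and let $s$ be a sum of $m+4-t$ independent fair signs. We check that this is a star design with solution $S$.

Every monomial of $h$ contains four distinct signs, so any three signs are uniform. This gives (D1), and also $\mathbb E[s_M^2\mid F=1]=m+4-|M|$.

Consider the term of an edge $\{j,l\}$. If $j\notin M$, exchanging $c_j$ and $c_{m+1}$ negates the term and preserves $(s_M,(c_k)_{k\in M})$. The same holds with $c_l,c_{m+2}$ if $l\notin M$. Hence only edges inside $M$ affect the law of this vector. For $M=S$ there are none, which gives (D2).

If $|M|\ne t$, the two conditional second moments of $s_M$ differ by at least one. If $|M|=t$ and $M\ne S$, then $M$ contains $k\ge1$ edges, and

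$$\mathbb E[s_M^4\mid F=1]-\mathbb E[s_M^4\mid F=0]=\frac{k}{4|\mathcal E|}\,\mathbb E_{\rm unif}[c_{m+1}c_{m+2}c_{m+3}c_{m+4}\,s_M^4]=\frac{6k}{|\mathcal E|}.$$

Here $|s_M|\le2p$, $|\mathcal E|\le p^2/2$ and $p\ge3$. Thus $(s_M/2p)^2$ or $(s_M/2p)^4$ has covariance of modulus at least $p^{-8}$ with $F$. This gives (D3).

Apply Lemma 1 with $\varepsilon=2^{-p}$. Without knowing $S$, we can sample (2) to total variation error $2^{-p}$ in polynomial time by rejection sampling. A polynomial-time algorithm reads polynomially many samples. On our samples it therefore returns $S$ with probability $2/3-o(1)$, and $S$ gives the satisfying assignment. ∎

## B Time complexity: proof of Theorem 4

**Regressions.** Put $\rho=1/(1000L)$. Divide $[-L,L]$ into polynomially many cells of length at most $\rho/(pL)$. Consider additive functions of $M$ whose terms are constant on cells and bounded by $L$. They form a box of dimension at most $D=\operatorname{poly}(p,L)$. By (C3), one of them is within $2\rho$ of $\Pi_Mx_i$.

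The risk $\mathbb E(x_i-G)^2$ is quadratic on this box. Its coefficients are obtained from $\mathbb Ex_i^2$, expectations of $x_i$ times a cell indicator, and expectations of products of two indicators. Query these after scaling them to $[-1,1]$. Add $D\tau I$ to the estimated Gram matrix to make it positive semidefinite. The resulting convex quadratic differs from the risk by $O(D^2L^2\tau)$ throughout the box.

Take $\tau=1/\operatorname{poly}(p,L)$ so that this error is at most $\rho^2$, and minimize to accuracy $\rho^2$ in polynomial time. Since

$$\mathbb E(x_i-G)^2-\mathbb E(x_i-\Pi_Mx_i)^2=\|G-\Pi_Mx_i\|_2^2,$$

the result is within $3\rho$ of $\Pi_Mx_i$. By (5), using the estimated residuals changes $\delta$ by at most $12\pi\rho<0.04/L$.

**Tests.** The estimated residuals are bounded by $O(pL)$, so the expression maximized in $\delta$ is $O(pL)$-Lipschitz in $(\lambda,\mu)$. A polynomial-size grid, with six real queries at each point, estimates $\delta$ to within $0.4/L$. By (C2), comparison with $1.5/L$ decides the test correctly. Each test thus costs polynomial time and polynomially many queries.

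**Samples.** The queries form two batches, one for the regressions and one for the tests. Each batch is fixed before any of its queries is answered. Use a fresh sample for each. Since $q\le p^24^p$, Hoeffding's inequality and a union bound show that $O(\tau^{-2}(p+\log L))$ observations make all the answers valid with probability at least $2/3$. ∎
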